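# The policy improvement-value approximation algorithm for multichain Markov decision processes with arbitrary action sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study van der Wal's policy improvement-value approximation algorithm with margin $\alpha$, tolerance $\varepsilon$, and at most $n$ approximation steps between improvements. There are $N$ states, rewards are bounded, and the transition matrices lie in a closed set $\mathcal P$ of aperiodic matrices. Action sets and chain structure are arbitrary. We prove that after $T$ steps the algorithm is at most $\alpha T+o(T)$ behind value iteration. The $o(T)$ term is not explicit, but it is uniform: it depends only on $\mathcal P$, $n$, $\alpha$ and a bound on the initial residuals. The algorithm stops with an $(\alpha+\varepsilon)$-optimal policy if $\varepsilon>sp(g^*)+2N\alpha$, where $g^*$ is the optimal gain vector, and it cannot stop if $\varepsilon<sp(g^*)-\alpha$. Examples show that neither aperiodicity nor the limit on the number of approximation steps can be dropped in general.

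## 1. Introduction and notations

Van der Wal [15], extending [14], considered a variant of Howard's algorithm [5] in which policies are evaluated by successive approximations up to a tolerance $\varepsilon$, and actions are replaced only for a profit of more than $\alpha$. He proved termination for finite action sets and aperiodic unichain matrices. His proof needs $\varepsilon/\alpha$ to lie below a bound determined by the stationary probabilities and mixing rates of all policies. Here we remove the finiteness of the action sets, the unichain assumption and the upper bound on $\varepsilon/\alpha$. We also show that the convergence is uniform over models.

The closest later results known to us are those of van der Wal [16] on value oriented successive approximations, also called modified policy iteration. They concern finite models with positive diagonals, under conditions that make the optimal gain constant. The multichain rates of Lee and Ryu [7] and Zurek and Chen [18] concern forms of value iteration in finite models, and involve solutions of the optimality equations. Yu and Heidt [17] treat finite multichain models by first decomposing the state space. For compact action sets, exact policy iteration converges in the unichain setting of Hordijk and Puterman [4], but Dekker [2] showed that it can miss the optimal gain in a multichain model.

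We consider a Markov decision process (MDP) with states $S=\{1,\dots,N\}$ and arbitrary nonempty action sets $A(i)$. The rewards $r(i,a)$ are bounded and the transition probabilities are $p^a_{ij}$. A policy $f$ selects an action in each state, and has reward vector $r_f$ and transition matrix $P_f$. Put

$$L_fv:=r_f+P_fv,\qquad Lv:=\sup_f L_fv .$$

Suprema, limits and inequalities are componentwise. We write $e=(1,\dots,1)^T$, $\|v\|=\max_i|v(i)|$ and $sp(v)=\max_i v(i)-\min_i v(i)$. The operator $L$ is monotone and convex, and $L(v+\lambda e)=Lv+\lambda e$.

The gain vector of $f$ is $g_f=P_f^*r_f$, where $P_f^*$ is the Cesàro limit of the powers of $P_f$. The optimal gain is $g^*=\lim_t t^{-1}L^tv$ (see section 3). We call a stochastic matrix aperiodic if its powers converge.

**Assumption.** All $P_f$ belong to a closed set $\mathcal P$ of aperiodic stochastic $N\times N$ matrices.

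For finite action sets this is the aperiodicity assumption of [15]. In general it can be enforced by Schweitzer's transformation [11], which replaces $P_f$ by $\tau I+(1-\tau)P_f$, $0<\tau<1$, and preserves all $g_f$ and $g^*$. One may then take for $\mathcal P$ the set $\mathcal P_\tau$ of all stochastic matrices with diagonal entries at least $\tau$.

### The algorithm

Choose $\alpha>0$, $\varepsilon>0$, an integer $n\ge1$, a vector $v_0$ and a policy $f$. The index $t$ counts all approximation steps from the start.

*Value approximation.* Compute $v_t=L_fv_{t-1}$ for successive $t$, until $n$ steps have been made in the present round or

$$sp(v_t-v_{t-1})\le\varepsilon. \tag{1.1}$$

*Policy improvement.* Put

$$\gamma:=Lv_t-L_fv_t. \tag{1.2}$$

(i) If (1.1) holds and $\gamma\le\alpha e$, stop. In that event

$$g_f\ge g^*-(\alpha+\varepsilon)e. \tag{1.3}$$

(ii) Otherwise change $f(i)$ in precisely the states with $\gamma(i)>\alpha$. The value $r(i,a)+\sum_jp^a_{ij}v_t(j)$ of the new action must exceed that of the old one by more than $\alpha$, and must be within $\alpha$ of the supremum. A maximizer will do if there is one. Then start a new round from $v_t$.

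Apart from allowing near-maximizers, the only change from [15] is the cap $n$. Some change is needed, since a multichain policy may never pass test (1.1).

### Runs and results

The main argument uses only two properties of the algorithm. Let $\alpha\ge0$. A *run* is a sequence $(f_t,v_t)_{t\ge0}$ with $v_{t+1}=L_{f_t}v_t$ such that:

**(R1)** $\zeta_t:=L_{f_t}v_t-L_{f_{t-1}}v_t\ge0$ for all $t\ge1$.

**(R2)** For all $t\ge0$, $i\in S$ and $a\in A(i)$ there is an $s\in\{t+1,\dots,t+n\}$ with
$$r(i,a)+\sum_jp_{ij}^av_s(j)\le v_{s+1}(i)+\alpha .$$

A run is *strict* if $f_t(i)\ne f_{t-1}(i)$ implies $\zeta_t(i)>\alpha$. The algorithm, continued regardless of its stopping rule, generates a strict run. Modified policy iteration with at most $n$ steps per policy generates a run with $\alpha=0$.

Let $M>0$ be any number with

$$M\ge\alpha+\max_i(Lv_0-v_0)(i)-\min_i(v_1-v_0)(i).$$

For $v_0=0$ one may take $\alpha$ plus the range of the rewards. Given $\delta>0$, we consider two cases.

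**A:** All matrices in $\mathcal P$ have a positive diagonal. The run and $\alpha\ge0$ are arbitrary.

**B:** The run is strict and $\alpha\ge\delta M$.

Our main result, theorem 5.1, is that in both cases

$$L^Tv_0-(\alpha+\delta M)Te\ \le\ v_T\ \le\ L^Tv_0\qquad\text{for all }T\ge T_0(\mathcal P,n,\delta). \tag{1.4}$$

Thus the strategy $(f_{T-1},\dots,f_0)$ is nearly optimal for horizon $T$ and terminal reward $v_0$, although only every $n$-th step need involve a maximization. For $\mathcal P=\mathcal P_\tau$ the number $T_0$ depends on $N,\tau,n,\delta$ alone. It does not depend on the number of actions, on mixing times or on the smallest positive probability, and the optimality equations need not have a solution.

Section 2 contains estimates for runs, and section 3 justifies (1.3). In section 4 we show that a stationary random version of a run has constant increments. Section 5 deduces (1.4) by compactness. Section 6 treats the gain and termination, and section 7 gives examples and remarks.

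## 2. Some preliminary results

For a run we write

$$P_t:=P_{f_t},\qquad d_t:=v_{t+1}-v_t,\qquad u_t:=Lv_t-v_t .$$

Subtract $\lambda=\min_i d_0(i)$ from all rewards, and $t\lambda e$ from $v_t$. Then divide the rewards, the $v_t$ and $\alpha$ by $M$. The result is a run with

$$d_0\ge0,\qquad u_0\le e,\qquad \alpha\le 1,\qquad M=1 .$$

We call it *normalized*. In this section all runs are normalized.

**Lemma 2.1.** For all $s,t\ge0$,

$$d_{t+1}=P_td_t+\zeta_{t+1}, \tag{2.1}$$

$$0\le d_t\le u_t\le e+\sum_{k=t}^{t+n}d_k, \tag{2.2}$$

$$(P_s-I)(v_t-v_s)\le e+\sum_{k=t}^{t+n}d_k. \tag{2.3}$$

**Proof.** We have $d_{t+1}=\zeta_{t+1}+L_{f_t}v_{t+1}-L_{f_t}v_t$, which is (2.1). By (R1), all $d_t$ are therefore nonnegative. So $v_t$ is nondecreasing, and (R2) gives $Lv_t\le v_{t+n+1}+\alpha e$. Together with $v_{t+1}\le Lv_t$ this proves (2.2). Finally,

$$(P_s-I)(v_t-v_s)=L_{f_s}v_t-v_t-d_s\le u_t .\qquad\square$$

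It will be important that (2.3) holds both for $t>s$ and for $t<s$.

A policy change can make $d_t$ large. The next lemma shows that large increments contribute little to time averages, whatever the model. Its proof is a discrete form of the self-improvement argument for reverse Hölder inequalities; see Gehring [3] and, for one-sided weights, Sawyer [10].

**Lemma 2.2.** Let $Y_t:=\max\{1,\|u_t\|\}$ and $C:=1+N(n+1)^2$. For all $T\ge1$ and $K\ge1$,

$$\sum_{t<T}Y_t\le CT,\qquad \sum_{t<T}(Y_t-K)^+\le CTK^{-1/(2C)} .$$

**Proof.** From $Lv_t\le v_t+Y_te$ we obtain $v_{t+k}\le L^kv_t\le v_t+kY_te$. With $D_s:=\sum_id_s(i)$ this gives

$$D_t+\dots+D_{t+k-1}\le NkY_t .$$

By (2.2), $Y_s\le1+D_s+\dots+D_{s+n}$. Hence for $j\ge1$,

$$\sum_{s=t}^{t+j-1}Y_s\le j+(n+1)N(j+n)Y_t\le CjY_t. \tag{2.4}$$

Since $Y_0=1$, the first assertion follows.

Put $G(K):=\sum_{t<T}(Y_t-K)^+$. Split the set of times below $T$ at which $Y$ exceeds $K$ into maximal intervals. None of them contains $0$, so each has the form $\{t+1,\dots,t+j\}$ with $Y_t\le K$. By (2.4), the sum of $Y$ over such an interval is at most $C(j+1)K\le2CjK$. Consequently

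$$G(K)\le2CK\,\#\{t<T:Y_t>K\}=-2CK\,G'(K),$$

except at the finitely many corners of the continuous piecewise linear function $G$. So $K^{1/(2C)}G(K)$ is nonincreasing on $[1,\infty)$. At $K=1$ it is at most $CT$. □

Between improvement steps the current policy may be far from greedy. We measure the excess over $\alpha$ by

$$\eta_t:=\max_i\,\bigl(u_t(i)-d_t(i)-\alpha\bigr)^+ .$$

**Lemma 2.3.** For all $T\ge1$,

$$\sum_{t<T}\eta_t\le Cn+4n^2\sum_{k=1}^{T+n}\|d_k-d_{k-1}\| .$$

**Proof.** Since $\eta_t\le Y_t$, the terms with $t<n$ contribute at most $Cn$. Let $t\ge n$, fix $i$ and $a\in A(i)$, and put

$$q(s):=r(i,a)+\sum_jp^a_{ij}v_s(j)-v_{s+1}(i),\qquad \Delta_t:=\sum_{k=t-n+1}^{t+n}\|d_k-d_{k-1}\| .$$

By (R2) there are $s_1\in(t-n,t]$ and $s_2\in(t,t+n]$ with $q(s_1)\le\alpha$ and $q(s_2)\le\alpha$. Any two of the increments

$$q(s+1)-q(s)=\sum_jp^a_{ij}d_s(j)-d_{s+1}(i),\qquad s_1\le s<s_2,$$

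differ by at most $2\Delta_t$. If $q(t)>\alpha$, one of them is negative. Then all of them are at most $2\Delta_t$, so $q(t)\le\alpha+2n\Delta_t$.

Taking the supremum over $i$ and $a$ gives $\eta_t\le2n\Delta_t$. Each $k$ occurs in at most $2n$ of the sums $\Delta_t$, and the lemma follows. □

## 3. The optimal gain and formula (1.3)

For finitely many states and arbitrary action sets, it is known that $t^{-1}L^tv$ converges and that the limit is the optimal long-run average reward; see Renault [9]. We include a short proof of the properties we use. Let $\Gamma$ be the set of vectors $y$ such that $P_fy\le y$ for all $f$, and $Lw\le w+y$ for some $w$.

**Lemma 3.1.** The limit $g^*=\lim_t t^{-1}L^tv$ exists and is independent of $v$. Moreover $g^*\le y$ for all $y\in\Gamma$, and $g^*+\delta e\in\Gamma$ for all $\delta>0$.

**Proof.** For $y\in\Gamma$ and a corresponding $w$, induction gives $L^tw\le w+ty$. As $L$ is nonexpansive, $\limsup_t t^{-1}L^tv\le y$ for every $v$.

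The sequence $x_t:=L^t0$ has bounded increments. Let $y$ be a limit point of $x_t/t$. From $r_f+P_fx_t\le x_{t+1}$ we get $P_fy\le y$. By convexity, the average $w$ of $x_0,\dots,x_{t-1}$ satisfies $Lw\le w+x_t/t$. Hence $y+\delta e\in\Gamma$ for every $\delta>0$.

So $\limsup_t x_t/t\le y$ for every limit point $y$, and the sequence converges. □

Schweitzer's transformation leaves $\Gamma$ unchanged, as one sees on replacing $w$ by $w/(1-\tau)$. It therefore preserves $g^*$.

The stopping rule is justified as in [15], by bounds of the type introduced by Odoni [8].

**Corollary 3.1.** If the algorithm stops with policy $f$, then (1.3) holds and $sp(g^*)\le\alpha+\varepsilon$.

**Proof.** The vector $x:=L_fv_t-v_t=P_f(v_t-v_{t-1})$ has span at most $\varepsilon$. Let $\lambda$ be its smallest component. Then $g_f=P_f^*x\ge\lambda e$, while $\gamma\le\alpha e$ shows that $(\lambda+\varepsilon+\alpha)e\in\Gamma$. Thus

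$$\lambda e\le g_f\le g^*\le(\lambda+\varepsilon+\alpha)e.\qquad\square$$

## 4. Stationary runs; the cases A and B

In this section there is no MDP. Let $(d_t,P_t)_{t\in\mathbb Z}$ be a stationary random sequence in $[0,\infty)^N\times\mathcal P$ with $E\|d_0\|<\infty$. Define $v_t$ by $v_0=0$ and $v_{t+1}-v_t=d_t$, and define $\zeta_t$ by (2.1). We call the sequence a *stationary run* if, almost surely, $\zeta_t\ge0$ and (2.3) hold for all $s,t\in\mathbb Z$.

Case A has the same meaning as before. Case B now means that, for some constant $\kappa$, almost surely

$$\sum_j|P_t(i,j)-P_{t-1}(i,j)|\le\kappa\,\zeta_t(i)\qquad\text{for all }i\text{ and }t. \tag{4.1}$$

Let $c$ be the conditional expectation of $d_0$ given the shift-invariant $\sigma$-field. Birkhoff's ergodic theorem [6], applied to the shift and its inverse, gives almost surely

$$v_t/t\to c,\qquad d_t/t\to0\qquad(t\to\pm\infty). \tag{4.2}$$

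The components of $c$ need not be equal. Nevertheless $c$ can be subtracted from $d_t$ without disturbing (2.1).

**Lemma 4.1.** In a stationary run the following hold almost surely.

(i) $P_sc=c$ for all $s$.

(ii) The number $m:=\min_i(d_t-c)(i)$ is independent of $t$.

**Proof.** Divide (2.3) by $|t|$ and use (4.2). Letting $t\to\infty$ gives $(P_s-I)c\le0$, and letting $t\to-\infty$ gives the opposite inequality.

By (i), $d_{t+1}-c\ge P_t(d_t-c)$. So the minimum in (ii) is nondecreasing in $t$. It is integrable, and by stationarity its expectation does not depend on $t$. This proves (ii). □

Put $z_t:=d_t-c-me$. Each $z_t$ is nonnegative and has a zero component, and

$$z_{t+1}=P_tz_t+\zeta_{t+1}. \tag{4.3}$$

By (4.2), the averages of $z_t$ tend to $-me$ in both time directions. To prove $m=0$ it therefore suffices to find one state in which $z_t$ vanishes on a half-line of times.

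In case A we use the positive diagonal to keep the minimum in one place, an idea taken from [16].

**Lemma 4.2.** In case A, $m=0$ almost surely.

**Proof.** By (4.3), $z_{t+1}(i)\ge P_t(i,i)z_t(i)$. So the nonempty finite sets $\{i:z_t(i)=0\}$ decrease with $t$, and some state belongs to all of them. □

In case B these sets need not be nested. We use instead sequences $(\mu_t)_{t\in\mathbb Z}$ of probability row vectors with

$$\mu_{t-1}=\mu_tP_{t-1}\qquad\text{for all }t .$$

We call them *trails*. They are Kolmogorov's absolute probability sequences; see Blackwell [1].

**Lemma 4.3.** Almost surely, every trail satisfies $\mu_t\zeta_t=0$ for all $t$.

**Proof.** The sequence

$$h_t:=\inf_{T\ge t}\|P_{T-1}\cdots P_t\zeta_t\|$$

is stationary and nonnegative, an empty product being $I$. Iterating (2.1) gives

$$d_T\ge\sum_{t=1}^TP_{T-1}\cdots P_t\zeta_t .$$

All terms are nonnegative, so summing over the states yields $\sum_{t=1}^Th_t\le N\|d_T\|$. Thus $T\,Eh_0\le N\,E\|d_0\|$ for every $T$, and almost surely all $h_t$ vanish.

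For any trail, $\mu_t=\mu_TP_{T-1}\cdots P_t$ for all $T\ge t$. Hence $0\le\mu_t\zeta_t\le h_t$. □

**Lemma 4.4.** In case B, $m=0$ almost surely.

**Proof.** Fix a realization for which the preceding almost sure statements hold.

We first construct a trail with $\mu_tz_t=0$ for all $t$. For given $T$, let $\mu_T$ be the unit mass at a zero of $z_T$, and put $\mu_{t-1}=\mu_tP_{t-1}$ for $t\le T$. By (4.3), $0\le\mu_{t-1}z_{t-1}\le\mu_tz_t$, so all these numbers vanish. Letting $T\to\infty$ along a diagonal subsequence gives the required trail.

Next, let $(\nu_t)$ be any trail. By lemma 4.3 and (4.1), the rows of $P_t$ and $P_{t-1}$ agree on the support of $\nu_t$. Hence

$$\nu_tP_t=\nu_tP_{t-1}=\nu_{t-1}\qquad\text{for all }t .$$

This says that the delayed sequence $(\nu_{t-1})_{t\in\mathbb Z}$ is again a trail for the same matrices.

By induction, $(\mu_{t-k})_{t\in\mathbb Z}$ is a trail for every $k\ge0$. Its defining relation at $t=1$ reads $\mu_{-k}=\mu_{1-k}P_0$. Therefore

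$$\mu_{-k}=\mu_0P_0^k .$$

Since $P_0$ is aperiodic, these vectors converge to a probability vector. So there is a state $i$ with $\mu_{-k}(i)>0$ for all large $k$. For these $k$ we have $z_{-k}(i)=0$, and $m=0$ follows. □

**Theorem 4.1.** In case A and in case B, a stationary run almost surely satisfies $d_t=c$ and $\zeta_t=0$ for all $t$.

**Proof.** By lemmas 4.2 and 4.4, $d_t\ge c$. Since $Ed_t=Ec$, equality holds almost surely. Then $\zeta_t=c-P_{t-1}c=0$ by lemma 4.1. □

## 5. The uniform bound

If (1.4) failed for a sequence of models, we could observe their runs around a uniformly chosen time and pass to a limit that contradicts theorem 4.1. This is the averaging device of Krylov and Bogolyubov. Lemma 2.2 ensures that no expectation is lost in the limit. For the standard facts on weak convergence used below, see [6].

**Theorem 5.1.** Let $\mathcal P$ be a closed set of aperiodic stochastic $N\times N$ matrices, let $n\ge1$ and let $\delta>0$. There is a $T_0=T_0(\mathcal P,n,\delta)$ with the following property. For every MDP with bounded rewards and all $P_f\in\mathcal P$, every run in case A or case B, and every $T\ge T_0$,

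$$\sum_{t=1}^T\bigl(\|d_t-d_{t-1}\|+\|\zeta_t\|\bigr)\le\delta MT \tag{5.1}$$

and

$$L^Tv_0-(\alpha+\delta M)Te\le v_T\le L^Tv_0. \tag{5.2}$$

**Proof.** It suffices to consider normalized runs. Suppose that no $T_0$ works for (5.1). Then there are runs, indexed by $k$ and possibly in different MDPs, that violate (5.1) at times $T_k\to\infty$. Either $\mathcal P$ is as in case A, or all these runs are in case B. In the latter event they satisfy (4.1) for $t\ge1$ with $\kappa=2/\delta$.

Let $X^k_t$ be the pair $(d_t,P_t)$ of the $k$-th run, and put $X^k_t:=X^k_0$ for $t<0$. Let $\theta_k$ be uniform on $\{1,\dots,T_k\}$. Denote by $Q_k$ the law of $(X^k_{\theta_k+t})_{t\in\mathbb Z}$ on the Polish space

$$\bigl([0,\infty)^N\times\mathcal P\bigr)^{\mathbb Z}.$$

Since $\|d_t\|\le Y_t$, lemma 2.2 gives, for every fixed $t\in\mathbb Z$ and $K\ge1$,

$$E_{Q_k}(\|d_t\|-K)^+\le C\,\frac{T_k+|t|+1}{T_k}\,K^{-1/(2C)}. \tag{5.3}$$

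So each coordinate $d_t$ is uniformly integrable under the laws $Q_k$. As $\mathcal P$ is compact, these laws are tight. By Prokhorov's theorem a subsequence converges weakly to a law $Q$, and $E_Q\|d_0\|<\infty$.

Shifting time by one changes the $Q_k$-probability of any event by at most $1/T_k$. Hence $Q$ is stationary.

For fixed indices, consider the inequality $d_t\ge P_{t-1}d_{t-1}$, the inequality (2.3), and in case B the inequality (4.1). Each defines a closed set involving finitely many coordinates, since $v_t-v_s$ is, up to sign, a finite sum of increments. Each holds whenever $\theta_k$ exceeds a bound depending only on these indices, hence with $Q_k$-probability tending to $1$. By the portmanteau theorem each holds $Q$-almost surely. So $Q$ is the law of a stationary run in case A or case B.

The function

$$F:=\|d_0-d_{-1}\|+\|d_0-P_{-1}d_{-1}\|$$

is continuous and at most $2\|d_0\|+2\|d_{-1}\|$. By the choice of the runs, $E_{Q_k}F>\delta$. Uniform integrability gives $E_QF\ge\delta$, whereas theorem 4.1 gives $E_QF=0$. This contradiction proves (5.1).

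Now apply (5.1) with $\delta/(16n^2)$ in place of $\delta$. This is permitted, because case B persists when $\delta$ is decreased. By lemma 2.3, for all $T$ above a bound depending only on $\mathcal P,n,\delta$,

$$\sum_{t<T}\eta_t\le Cn+\tfrac14\delta(T+n)\le\delta T. \tag{5.4}$$

By the definition of $\eta_t$,

$$Lv_t-(\alpha+\eta_t)e\le v_{t+1}\le Lv_t .$$

Induction on $t$, together with (5.4), gives (5.2). □

## 6. Convergence and termination

From now on the MDP and the run are fixed. We suppose that

$$\text{case A holds, or the run is strict and }\alpha>0. \tag{6.1}$$

Theorem 5.1 then applies for all small $\delta$. So the sums in (5.1) and (5.4) are $o(T)$.

Test (1.1) concerns the increments $d_t$ rather than the averages $v_t/t$. The following lemma connects the two.

**Lemma 6.1.** Under (6.1), $\liminf_t\,(d_t-v_t/t)\ge-\alpha e$.

**Proof.** Normalize the run, let $R$ bound the absolute values of the rewards, and write $r_s:=r_{f_s}$. Fix $\delta>0$ and $K\ge1$. By total boundedness, there is a finite set $J$ of times such that every $u_b$ with $\|u_b\|\le K$ is within $\delta$ of some $u_j$, $j\in J$. Choose an integer $W\ge1$ with $sp(v_j)\le\delta W$ for all $j\in J$.

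Fix $i\in S$ and $t\ge W$. Let $\mu_t$ be the unit mass at $i$, and put $\mu_{s-1}=\mu_sP_{s-1}$ for $1\le s\le t$. Then

$$v_t(i)=\mu_0v_0+\sum_{s=1}^t\mu_sr_{s-1},$$

and (2.1) gives $d_t(i)\ge\mu_sd_s$ for all $s\le t$. With $x_s:=\mu_s(d_s-r_{s-1})\ge-R$ we obtain

$$t\,d_t(i)-v_t(i)\ge\sum_{s=1}^tx_s-\|v_0\|. \tag{6.2}$$

Consider a block $\{b+1,\dots,b+W\}$ with $0\le b\le t-W$. For $s$ in this block,

$$d_s\ge u_b-(\alpha+\rho_b)e,\qquad\text{where }\rho_b:=\eta_b+\sum_{k=b+1}^{b+W}\|d_k-d_{k-1}\| .$$

Suppose $\|u_b\|\le K$, and take $j\in J$ with $\|u_b-u_j\|\le\delta$. Since $u_j-r_{s-1}\ge(P_{s-1}-I)v_j$, telescoping gives

$$\sum_{s=b+1}^{b+W}\mu_s(u_j-r_{s-1})\ge(\mu_b-\mu_{b+W})v_j\ge-\delta W .$$

So the average of $x_s$ over the block is at least $-\alpha-2\delta-\rho_b$.

By lemma 2.2, at most $Ct/K$ blocks have $\|u_b\|>K$. On those blocks the average is at least $-R$. The numbers $x_s+R$ are nonnegative, and each $s$ lies in at most $W$ blocks. Adding the block averages therefore gives

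$$\sum_{s=1}^t(x_s+R)\ge(t-W+1)(R-\alpha-2\delta)-\sum_{b<t}\rho_b-\frac{RCt}{K}.$$

For fixed $W$ we have $\sum_{b<t}\rho_b=o(t)$. So (6.2) yields

$$\liminf_t\,\bigl(d_t(i)-v_t(i)/t\bigr)\ge-\alpha-2\delta-RC/K .$$

Finally let $\delta\to0$ and $K\to\infty$. □

**Theorem 6.1.** Under the assumption of section 1, every run satisfying (6.1) has the following properties.

(i) $g^*-\alpha e\le\liminf_t v_t/t\le\limsup_t v_t/t\le g^*$.

(ii) $\liminf_t d_t\ge g^*-2\alpha e$.

(iii) If the action sets are finite, then $g_{f_t}\ge g^*-2\alpha e$ for all large $t$.

**Proof.** Part (i) follows from (5.2) and lemma 3.1. Part (ii) follows from (i) and lemma 6.1.

For (iii), let $f$ occur infinitely often. Choose a sequence of times with $f_t=f$ along which $v_t/t$ converges, say to $x$. Along it, $(P_f-I)v_t=d_t-r_f$ is bounded below. Hence $P_fx\ge x$, and so $P_f^*x\ge x$. Since $g_f=P_f^*d_t$ at these times, lemma 6.1 and (i) give

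$$g_f\ge P_f^*x-\alpha e\ge g^*-2\alpha e .$$

There are finitely many policies, so eventually only those occurring infinitely often are used. □

In particular, with positive diagonals, modified policy iteration with bounded evaluation lengths satisfies $v_t/t\to g^*$ whenever its maximizers exist. This includes every multichain model with compact action sets and continuous data.

**Theorem 6.2.** Under the assumption of section 1, consider the algorithm with $\alpha,\varepsilon>0$ and $n\ge1$.

(i) If $\varepsilon>sp(g^*)+2N\alpha$, it stops. If $\varepsilon<sp(g^*)-\alpha$, it does not stop.

(ii) If every matrix in $\mathcal P$ is unichain, it stops for all $\alpha$ and $\varepsilon$. The number of steps is then bounded in terms of $\mathcal P$, $n$, $M/\alpha$ and $M/\varepsilon$.

Whenever it stops, its policy is $(\alpha+\varepsilon)$-optimal.

**Proof.** The second half of (i) and the last assertion are corollary 3.1.

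Suppose the algorithm has not stopped by time $T+n$. For every $t<T$ there is an improvement step at some time $s\in(t,t+n]$. At that step either $sp(d_{s-1})>\varepsilon$ or $\|\zeta_s\|>\alpha$. In both cases

$$\varepsilon\le sp(d_t)+\sum_{k=t+1}^{t+n}\Bigl(2\|d_k-d_{k-1}\|+\frac\varepsilon\alpha\|\zeta_k\|\Bigr).$$

Let $\delta\le\alpha/M$ and $T\ge\max\{n,T_0(\mathcal P,n,\delta)\}$. Averaging over $t<T$ and using (5.1), we get

$$\varepsilon\le\frac1T\sum_{t<T}sp(d_t)+2n\Bigl(2+\frac\varepsilon\alpha\Bigr)\delta M. \tag{6.3}$$

(i) Put $y_t:=d_t-g^*+2\alpha e$. By theorem 6.1, the negative part of $y_t$ tends to $0$, and the upper limit of its averages is at most $2\alpha e$. Since $sp(d_t)\le sp(g^*)+\sum_i|y_t(i)|$,

$$\limsup_T\frac1T\sum_{t<T}sp(d_t)\le sp(g^*)+2N\alpha .$$

If the algorithm never stops, let $T\to\infty$ and then $\delta\to0$ in (6.3). This gives $\varepsilon\le sp(g^*)+2N\alpha$.

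(ii) A unichain matrix fixes only constant vectors. By compactness of $\mathcal P$ and of $\{x:\min_ix(i)=0,\ \max_ix(i)=1\}$, there is a $\beta=\beta(\mathcal P)$ with

$$sp(x)\le\beta\|Px-x\|\qquad\text{for all }P\in\mathcal P,\ x\in\mathbb R^N. \tag{6.4}$$

As $P_td_t-d_t=d_{t+1}-d_t-\zeta_{t+1}$, the first term on the right of (6.3) is at most $\beta\delta M$. So (6.3) fails for a $\delta$ depending only on $\beta$, $n$, $M/\alpha$ and $M/\varepsilon$. □

For the algorithm exactly as given in [15] we obtain the following.

**Corollary 6.1.** If every matrix in $\mathcal P$ is unichain, the algorithm without the cap $n$ also stops for all $\alpha,\varepsilon>0$.

**Proof.** The contraction coefficient of $P^k$ for $sp$ is continuous in $P$ and decreases to $0$ as $k\to\infty$. By Dini's theorem it does so uniformly on $\mathcal P$. In particular every round ends.

Let $R$ bound the absolute values of the rewards. At the end of a round, $sp(L_fv-v)\le\varepsilon$, so $(P_f-I)v$ has span at most $\varepsilon+2R$. This vector is annihilated by $P_f^*$, so its norm obeys the same bound. By (6.4), $sp(v)\le\beta(\varepsilon+2R)$.

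The first increment of the next round therefore has span at most $2R+2\beta(\varepsilon+2R)$. Hence the lengths of the rounds are bounded. The computation thus coincides with a capped one for large $n$, and theorem 6.2(ii) applies. □

## 7. Concluding remarks

Unlike [15], we do not prove that each single replacement improves the policy. Our argument controls time averages instead. It also gives no explicit value for $T_0$, and we do not know the true order of the $o(T)$ term. The following examples show which other restrictions are needed. In each of them $v_0=0$.

**(i) The cap cannot be dropped in general.** This example is in the spirit of Dekker [2]. State 2 is absorbing with reward $0$. In state 1, action $a\in[0,\frac12]$ earns $1+\sqrt a$, moves to state 2 with probability $a$, and otherwise stays. Action $0$ shows that $g^*(1)\ge1$.

Run the uncapped algorithm with $\alpha+\varepsilon<1$, starting with some $a>0$ and using maximizers. Every maximizer of $\sqrt a-av(1)$ is positive. At every improvement step $\gamma(1)\ge1-\varepsilon>\alpha$, so the action is replaced.

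In each round, $d_t(1)$ starts in $[1,2]$ and decreases by the factor $1-a$ per step. The round thus lasts at least $\ln(1/\varepsilon)/(2a)$ steps and adds at most $2/a$ to $v(1)$. At all improvement times, therefore,

$$v_t(1)/t\le4/\ln(1/\varepsilon).$$

For small $\varepsilon$ the conclusion of theorem 6.1(i) fails. With or without a cap, all policies used here have gain $0$. So theorem 6.1(iii) does not extend to compact action sets.

**(ii) Aperiodicity cannot be dropped.** In state 1 one may move to state 2 with reward $2$, or stay with reward $\frac32$. State 2 returns to state 1 with reward $0$. Take $n=2$, $\varepsilon<2$ and $\alpha<\frac12$, and start with the moving action. Then $v_{2k}=2ke$ and no action is ever replaced, although $g^*=\frac32e$.

**(iii) $T_0$ must depend on $N$.** Let state $N$ be absorbing with reward $1$, and let all other rewards be $0$. In state $i<N$ one may stay, or advance to $i+1$ with probability $\frac12$ and stay otherwise. Start by staying everywhere, with $n=4$ and $\varepsilon<1$.

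State $N-k$ cannot change its action before time $4k$. So $v_T(1)=0$ at $T=4(N-1)$, while $(L^T0)(1)\ge T-2(N-1)=T/2$. If $\alpha+\delta M<\frac12$, this forces $T_0>4(N-1)$, even for $\mathcal P_{1/2}$.

Finally, (R2) does not require different states, or different actions, to be examined at the same time. Suppose that case A holds and each state has at most $n$ actions. In every step, compare the current action in each state with just one competitor, taken in cyclic order, and keep the better one. This is a run with $\alpha=0$. Theorems 5.1 and 6.1 therefore apply to it, although no step maximizes over a whole action set. For value iteration with a full maximization in every step, the asymptotic theory of finite multichain models is due to Schweitzer and Federgruen [12, 13].
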